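# Active Learning with Covers: Trading Unlabeled Data for Labels

Claude

*Autonomous unpublished manuscript*

The note *Active Learning with Covers* [Covers 14] queries labels where a cover of the version space disagrees, and gives a label bound linear in the disagreement coefficient $\theta$. It treats unlabeled data as free, and leaves unproved a comparison between empirical and true covering numbers. We ask how far the factor $\theta$ can be reduced when the learner has $m$ unlabeled examples and does not know their distribution.

Let $\gamma$ be the target error, $\delta$ the failure probability, $v$ the VC dimension and $d$ the doubling dimension, and put $\tau=m\gamma/d$. We show that the optimal worst-case exponent of $\theta$ in the realizable label complexity is, within a factor of two,
$$\min\{1,\ v\,2^{-\Theta(\tau)}\}.$$
So the dependence on $\theta$ stays polynomial until the pool has order $(d/\gamma)\log v$ examples. After that, each further $\Theta(d/\gamma)$ examples take a square root of it. A cover-based algorithm attains this rate, and no algorithm beats it.

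This statement (Corollary 12) concerns $\theta\to\infty$ with $\theta\le1/\gamma$, and ignores factors that depend only on $d$ and $\delta$ or are polylogarithmic in $1/\gamma$. It assumes that $v\le d$, that $d$ exceeds an absolute constant, that $\delta\le 1/20$, and that $C(1+\ln(1/\delta)/d)\le\tau\le2^d\ln(1/\delta)$. For larger $\tau$ a gap remains, which Section 3.5 describes.

## 1 Definitions

**Data and errors:** Labeled examples $(x,y)$ are i.i.d., with $x\sim\mathcal D$ and $y\in\{-1,+1\}$. The class $\mathcal H$ is finite, $h^*\in\mathcal H$ minimizes $\mathrm{err}(h)=\Pr(h(x)\ne y)$, and $\nu=\mathrm{err}(h^*)$. The realizable case is $\nu=0$.

**Metric and covers:** Let $\rho(g,h)=\Pr(g(x)\neq h(x))$, with closed balls $B(h,r)\subseteq\mathcal H$. We write $\mathcal N(\epsilon,V,\rho)$ for the least size of an $\epsilon$-cover of $V$ by members of $V$. The set $DIS(V)$ consists of the points where two members of $V$ disagree.

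**Complexity parameters:** The VC dimension of $\mathcal H$ is at most $v\ge1$. Its doubling dimension is at most $d\ge1$, meaning that every $\rho$-ball lies in a union of $2^d$ balls of half its radius. Iterating this gives
$$\mathcal N(\epsilon,B(h,r),\rho)\le(4r/\epsilon)^d\qquad(0<\epsilon\le r).\tag{1}$$
The disagreement coefficient is at most $\theta\ge2$, meaning that $\mathcal D(DIS(B(h^*,r)))\le\theta r$ for all $r>0$. Our label upper bound uses this only for $r\ge\gamma$, so there $\theta=1/\gamma$ is always allowed.

We assume doubling at all scales, whereas [Covers 14] bounds covering numbers only at the scales its algorithm visits. Our upper bounds use the stronger assumption, and our hard instances satisfy it.

**Learners:** A learner knows $\mathcal H$ and receives a pool $S$ of $m$ examples with hidden labels. It queries pool labels adaptively, may randomize, and may output any classifier. It *succeeds with $Q$ labels* if, with probability at least $1-\delta$, it makes at most $Q$ queries and its output has error at most $\nu+\gamma$. Throughout, $\gamma\le1/2$, $\delta\le1/20$ and $\tau=m\gamma/d$.

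The symbols $\hat P$, $\hat\rho$ and $\widehat{\mathrm{err}}$ refer to the empirical distribution of the whole labeled pool. We write $C,c$ for positive absolute constants, which may change between appearances. If $X$ is Poisson or a sum of independent Bernoulli variables, the Chernoff bound gives
$$\Pr(X\ge t)\le(e\,\mathbb EX/t)^t\qquad(t>0).\tag{2}$$

### 1.1 Role of Unlabeled Data

Earlier work bears on the question in three ways.

1. **Unlimited unlabeled data.** The minimax bounds of [Hanneke, Yang 15] do not limit the pool. [Hanneke 25] removes $\theta$ from the leading agnostic term $v\nu^2/\gamma^2$, which vanishes in the realizable case. [Price, Zhou 23] compete with the best learner for a known $\mathcal D$, and leave finite pools open. In the trade-offs of [Dasgupta 05], a large pool is needed because informative points are rare. In our hard instances they are already in the pool, but the learner cannot recognize them.

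2. **Estimating the metric.** Relative deviation bounds [Li, Long, Srinivasan 01], localized as in [Giné, Koltchinskii 06], make $\hat\rho$ and $\rho$ comparable at scale $\gamma$ near $h^*$ once $m\gtrsim(v/\gamma)\log\theta$. For passive consistent learners, [Bshouty, Li, Long 09] use doubling to obtain sample size $O((v+d)\gamma^{-1}\sqrt{\log(1/\gamma)})$. [Kupavskii, Zhivotovskiy 17] obtain $\gamma$-nets of size $O((v+d)/\gamma)$. The last two results keep large distances from vanishing on the sample. A small empirical cover needs the opposite property, that small distances do not inflate. We obtain it with a $\log\log\theta$ dependence, and quantify what smaller pools give.

3. **Unknown marginals.** Hiding one special hypothesis among decoys is an idea of [Dudley, Kulkarni, Richardson, Zeitouni 94], quantified for passive learning by [Golovnev, Pál, Szörényi 19]. We use it across many scales, while keeping both $v$ and $d$ bounded.

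## 2 Active Learning with Empirical Covers

### 2.1 Outline and Motivation

A cover with $N$ elements and diameter $r$ has a disagreement region of mass at most $Nr$. Polling the cover therefore replaces $\theta$ by $\min\{\theta,N\}$. Our learner can only build covers in $\hat\rho$, so the main task is to bound their size.

We do this by chaining through $\rho$-covers whose relative resolutions are repeatedly squared. Apart from a summable term, each step of a chain changes the predictions on $O(d)$ pool points. An empirical radius of $\epsilon$ thus pays for about $m\epsilon/d$ steps, and each step halves the entropy.

### 2.2 Preliminaries: Empirical Covering Numbers

The first lemma handles the fine end of the chain by classical symmetrization with a large ghost sample.

**Lemma 1.** *Let $V\subseteq\mathcal H$ satisfy $\mathcal D(DIS(V))\le\Gamma\epsilon$, where $\Gamma\ge1$. Suppose that $k=m\epsilon\ge16v$ and $u\ge32+16v\ln(\Gamma)/k$. With probability at least $1-e^{-k}$, all $g,h\in V$ with $\rho(g,h)\le\epsilon e^{-u}$ satisfy $\hat\rho(g,h)\le\epsilon/4$.*

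*Proof.* Let $L=\lceil e^u\rceil$, and extend $S$ to an $m\times L$ i.i.d. array with first column $S$. Let $E$ be the event that some such pair disagrees on at least $k/4$ entries of the first column and on at most $2k$ other entries. A fixed pair disagrees on at most $k$ other entries in expectation. By Markov's inequality, the failure probability is at most $2\Pr(E)$.

Fix the array and permute each row independently and uniformly. Consider a pair that disagrees on $s$ entries in all. To witness $E$, it needs at least $t=\max\{k/4,\,s-2k\}$ of them in the first column, where the expected number is $s/L$. Since $s\le9t$, (2) bounds this probability by $(9e/L)^{k/4}$.

Suppose that $n$ entries lie in $DIS(V)$. By Sauer's lemma, the pairs determine at most $z^{-2v}(1+z)^{2n}$ sets of entries, for any $z\in(0,1]$. Moreover $\mathbb E(1+z)^{2n}\le\exp(3zLk\Gamma)$. Taking $z=v/(Lk\Gamma)$ and using $k\ge16v$,
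$$\Pr(E)\le e^{3v}\Big(\frac{Lk\Gamma}{v}\Big)^{2v}\Big(\frac{9e}L\Big)^{k/4}\le\exp\Big(2k+2v\ln\Gamma-\frac{uk}8\Big)\le e^{-2k}.\qquad\blacksquare$$

The next theorem gives, under our assumptions, the kind of comparison left open in Section 2.4 of [Covers 14].

**Theorem 2.** *Let $0<\epsilon\le r$, and suppose that $m\epsilon\ge32(v+d\ln(4r/\epsilon))$. With probability at least $1-e^{-m\epsilon/2}$, every $V\subseteq B(h^*,r)$ satisfies*
$$\mathcal N(\epsilon,V,\hat\rho)\le(4r/\epsilon)^{50d}\;\theta^{\,v\,2^{-m\epsilon/(32d)}}.$$

*Proof.* Put $k=m\epsilon$, $\ell=\ln(4r/\epsilon)$ and $J=\lfloor k/(32d)\rfloor$. Define
$$u_*=32+\frac{16v(\ln\theta+\ell)}k,\qquad u_0=\max\{32,\,2^{-J}u_*\},\qquad u_j=2^ju_0.$$
Let $U_j$ be a minimum $\epsilon e^{-u_j}$-cover of $B(h^*,r)$ in $\rho$. By (1), $\ln|U_j|\le d(\ell+u_j)$. Give each member of $U_{j+1}$ a parent in $U_j$ within distance $\epsilon e^{-u_j}$. None of these choices depends on $S$.

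Let $t_j=4d+2^{-j}k/16$, so that $ek/t_j\le e^{u_j/2}$. By (2), a member of $U_{j+1}$ disagrees with its parent on at least $t_j$ pool points with probability at most
$$\big(eke^{-u_j}/t_j\big)^{t_j}\le e^{-u_jt_j/2}\le e^{-2du_j-k}.$$
A union bound excludes this for all $j<J$ and all members of $U_{j+1}$, except with probability $Je^{d\ell-k}$. We have $\sum_{j<J}t_j\le4dJ+k/8\le k/4$. Hence every member of $U_J$ is within $\hat\rho$-distance $\epsilon/4$ of $U_0$.

Since $u_J\ge u_*$, Lemma 1 applies with $\Gamma=\theta r/\epsilon$. It puts every member of $B(h^*,r)$ within $\hat\rho$-distance $\epsilon/4$ of $U_J$. The total failure probability is at most $Je^{d\ell-k}+e^{-k}\le e^{-k/2}$.

The ball now splits into at most $|U_0|$ parts of $\hat\rho$-diameter at most $\epsilon$. Choosing a member of $V$ from each part that meets $V$ gives a cover. Finally, $k\ge32\max\{v,d\}$ implies
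$$\ln|U_0|\le d(\ell+64)+2^{-J}\,\frac{16dv}k(\ln\theta+\ell)\le50d\ell+2^{-k/(32d)}v\ln\theta.\qquad\blacksquare$$

### 2.3 Analysis: Generalization Error

Algorithm 1 adapts the algorithm of [Covers 14], itself a variant of [Cohn, Atlas, Ladner 94]. It builds its covers on the pool and judges each hypothesis through its representative. It does not need to know $v$, $d$, $\theta$ or $\nu$.

> **Algorithm 1: Agnostic CAL with Empirical Covers**
>
> **Given:** pool $S$, accuracy $\gamma$, failure probability $\delta$.
>
> **Initialize:** $I=\lceil\log_2(16/\gamma)\rceil$, $\epsilon_i=2^{-i}$, $V_0=\mathcal H$.
>
> **For** $i=0,\dots,I-1$:
> 1. Let $W_i$ be a minimum $\epsilon_i$-cover of $V_i$ in $\hat\rho$, and let $\pi_i(h)\in W_i$ be nearest to $h$.
> 2. Let $p_i=\hat P(DIS(W_i))$, and let $\Delta_i$ be the $\hat\rho$-diameter of $W_i$.
> 3. Query $n_i=\lceil2p_i(\Delta_i+\epsilon_i)\epsilon_i^{-2}\ln(4I|W_i|^2/\delta)\rceil$ pool points, drawn uniformly with replacement from those in $DIS(W_i)$.
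> 4. For $w\in W_i$, let $e_i(w)$ be $p_i$ times its error rate on these points (zero if $p_i=0$).
> 5. Set $V_{i+1}=\{h\in V_i:\ e_i(\pi_i(h))\le\min_{w\in W_i}e_i(w)+2\epsilon_i\}$.
>
> **Return** any $h\in V_I$.

Generalization needs only a one-sided estimate, which does not involve $\theta$. The device of intersecting with a cover element comes from [Kupavskii, Zhivotovskiy 17].

**Lemma 3.** *Let $r\ge\max\{\nu,\epsilon\}$ and $m\ge Cr\epsilon^{-2}(v+d\ln(4r/\epsilon)+\ln(1/\delta))$. With probability at least $1-\delta$, all $h\in B(h^*,r)$ satisfy*
$$\mathrm{err}(h)-\nu\le\widehat{\mathrm{err}}(h)-\widehat{\mathrm{err}}(h^*)+2\epsilon.$$

*Proof.* The sets $A_h=\{h\ne h^*\}$ have VC dimension at most $v$. The uniform VC bound [Talagrand 94] says that on $n$ i.i.d. points, their frequencies are all within $C\sqrt{(v+t)/n}$ of their probabilities, except with probability $e^{-t}$.

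Fix an event $E$ with $\Pr(E)\le r$. Apply this bound conditionally on the number of pool points in $E$, and apply Bernstein's inequality to that number. Except with probability $3e^{-t}$,
$$\sup_h|\hat P(A_h\cap E)-\Pr(A_h\cap E)|\le C\Big(\sqrt{r(v+t)/m}+(v+t)/m\Big).$$
Use this for $E_0=\{h^*(x)\ne y\}$, and for each $A_g$ with $g$ in a minimum $\epsilon$-cover of $B(h^*,r)$ in $\rho$. By (1), all these deviations are at most $\epsilon/3$ with probability at least $1-\delta$.

If $g$ covers $h$, then
$$\hat P(A_h)\ge\hat P(A_h\cap A_g)\ge\Pr(A_h)-4\epsilon/3.$$
The lemma follows from the identity $\mathrm{err}(h)-\nu=\Pr(A_h)-2\Pr(A_h\cap E_0)$ and its empirical version. ■

For the rest of this section, assume that
$$m\ge C\,\frac{\nu+\gamma}{\gamma^2}\Big(v+d\ln\big(2+\tfrac\nu\gamma\big)+\ln\tfrac1\delta\Big).\tag{3}$$
Put $r_i=2\nu+16\epsilon_i$ and
$$N=(64+128\nu/\gamma)^{50d}\;\theta^{\,v\,2^{-\tau/512}}.\tag{4}$$

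**Lemma 4.** *Under (3), with probability at least $1-\delta$, the output has error at most $\nu+\gamma$, and for every $i<I$,*
$$|W_i|\le N,\qquad\Delta_i\le4r_i,\qquad p_i\le4r_i\min\{\theta,N\}.$$

*Proof.* Put $\delta_i=2^{i-I}\delta/8$. For $i<I$ we have $\epsilon_i>2^{I-1-i}\gamma/16$. Therefore $4r_i/\epsilon_i\le64+128\nu/\gamma$ and $r_i/\epsilon_i^2\le C2^{i-I}(\nu+\gamma)/\gamma^2$. By (3), each of the following fails with probability at most $\delta_i$:

- the conclusion of Theorem 2 at $(r_i,\epsilon_i)$;
- the conclusion of Lemma 3 at $(r_i,\epsilon_i)$;
- $\widehat{\mathrm{err}}(h^*)\le r_i$;
- $\hat P(DIS(B(h^*,r_i)))\le2\theta r_i$.

The last two are Chernoff bounds. Over all epochs, these failures have probability at most $\delta/2$.

Condition on the labeled pool and the earlier epochs. For $w,w'\in W_i$, the difference $e_i(w)-e_i(w')$ is an average of independent variables with mean $\widehat{\mathrm{err}}(w)-\widehat{\mathrm{err}}(w')$. They have magnitude at most $p_i$ and second moment at most $p_i\Delta_i$. By Bernstein's inequality, all these differences in all epochs are within $\epsilon_i$ of their means, except with probability $\delta/2$.

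Assume that no failure occurs, and let $\hat h$ minimize $\widehat{\mathrm{err}}$ over $\mathcal H$. We show by induction that $\hat h\in V_i$ and that all $h\in V_i$ satisfy
$$\widehat{\mathrm{err}}(h)\le\widehat{\mathrm{err}}(\hat h)+10\epsilon_i,\qquad\mathrm{err}(h)\le\nu+16\epsilon_i.\tag{5}$$
This is trivial for $i=0$. Suppose it holds for $i$, so that $V_i\subseteq B(h^*,r_i)$. The pool error of $\pi_i(\hat h)$ is within $\epsilon_i$ of the minimum, so $\hat h$ survives.

Any survivor $h$ has $\widehat{\mathrm{err}}(\pi_i(h))\le\widehat{\mathrm{err}}(\pi_i(\hat h))+3\epsilon_i$, and hence $\widehat{\mathrm{err}}(h)\le\widehat{\mathrm{err}}(\hat h)+5\epsilon_i$. Lemma 3 then gives $\mathrm{err}(h)\le\nu+7\epsilon_i$. This completes the induction, and $16\epsilon_I\le\gamma$ gives the error bound.

Theorem 2 gives $|W_i|\le N$. By (5), members of $V_i$ have pool error at most $2r_i$, so $\Delta_i\le4r_i$. Finally, $p_i\le\min\{2\theta r_i,\ |W_i|\Delta_i\}$. ■

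### 2.4 Analysis: Label Complexity

**Theorem 5.** *Under (3), and with $N$ as in (4), Algorithm 1 succeeds with*
$$C\min\{\theta,N\}\Big(\frac{\nu^2}{\gamma^2}+\ln\frac1\gamma\Big)\ln\frac{N\ln(16/\gamma)}\delta$$
*labels.*

*Proof.* Lemma 4 gives $n_i\le C\min\{\theta,N\}(r_i/\epsilon_i)^2\ln(NI/\delta)$. Sum this using $\sum_{i<I}(r_i/\epsilon_i)^2\le C(\nu^2/\gamma^2+I)$. ■

If also $\tau\ge512\log_2(v\ln\theta)$, the last factor in (4) is at most $e$, and we get a bound free of $\theta$. Any such bound must be exponential in $d$, as the standard example of $2^d-1$ singletons and the empty set shows [Dasgupta 05]. We do not claim that the dependence on $\nu/\gamma$ is optimal.

## 3 Lower Bounds for All Learners

### 3.1 Outline and Motivation

Hypotheses will be paths in trees whose nodes have very small mass. We plant extra mass of order $\gamma$ on one random hypothesis. A single label from the planted mass would reveal whether that hypothesis or the all-negative one is the target.

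Many other paths, however, collect similar numbers of pool points by chance. We show that the learner cannot tell the planted path from these decoys, so it must search among them with label queries.

### 3.2 Preliminaries: Planted Forests

From now on $d\ge d_0$, a sufficiently large absolute constant. Let $a$ be the power of two in $(d/80,\,d/40]$.

**Forests:** A forest has at most $a$ trees. Tree $\sigma$ is complete and $2^{a_\sigma}$-ary, where the positive integer $a_\sigma$ is its *width*. Its root is assigned an integer level of at least $\max\{7,\log_2(2a)\}$, and levels increase by one from parent to child. At each level, the widths of the trees with non-root nodes there sum to at most $a$.

**Class:** The domain consists of the non-root nodes and one further point, the *sink*. A *path hypothesis* chooses a root-to-leaf path in each tree and is positive exactly on those nodes. The class $\mathcal H$ consists of the path hypotheses and the all-negative hypothesis $h_\emptyset$.

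**Weights:** A level-$j$ node of tree $\sigma$ has *background weight* $(a_\sigma/a)2^{-j}$. A hypothesis thus has background weight at most $2^{-j}$ at level $j$, and at most $2^{-7}$ in total.

A *planting scheme* marks some levels of each tree and assigns an extra weight to each marked level. Given a path hypothesis $g$, its nodes at the marked levels are *planted* and receive these extra weights.

Let $\Lambda$ be the total weight of all nodes, which does not depend on $g$. Let $\lambda_{\min}$ be the least background weight. For a normalizer $n\ge\Lambda$, the distribution $\mathcal D_g$ gives each node its weight divided by $n$, and gives the remaining mass to the sink.

**Lemma 6.** *The VC dimension of $\mathcal H$ is at most the number of trees. Under every $\mathcal D_g$, the doubling dimension is at most $d$, and the disagreement coefficient at every hypothesis is at most $\Lambda/\lambda_{\min}$.*

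*Proof.* Two nodes of one tree are never shattered. If they are incomparable, they cannot both be positive. Otherwise the descendant cannot be positive without the ancestor. This proves the first claim.

Measure distances in units of weight. Distinct hypotheses are at least $\lambda_{\min}$ apart, and every disagreement region has weight at most $\Lambda$. This proves the last claim.

For doubling, let $V$ be a ball of radius $r$ with $h_\emptyset$ removed. The distance is the sum of a background part and a planted part. We partition $V$ so that each part of the distance is at most $r/4$ within every piece.

Choose an integer $j$ with $2^{-j}\le r/8<2^{-j+1}$. Hypotheses that agree at all levels up to $j$ have background distance at most $r/4$, so it suffices to count their restrictions to those levels.

Fix $h\in V$. For $h'\in V$, let $i_\sigma$ be the first level where $h$ and $h'$ differ in tree $\sigma$ (infinite if there is none), and let $u_\sigma=\max\{0,\,j+1-i_\sigma\}$. A tree with $u_\sigma\ge1$ contributes at least
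$$(a_\sigma/a)2^{u_\sigma-j}\ge2u_\sigma(a_\sigma/a)2^{-j}$$
to their distance. That distance is at most $2r<32\cdot2^{-j}$, so $\sum_\sigma a_\sigma u_\sigma\le16a$. There are at most $\binom{17a}a\le2^{17a}$ such vectors $(u_\sigma)$, and each allows at most $2^{16a}$ restrictions.

For the planted part, record the planted weight that a hypothesis contains in each tree. In each tree it shares a prefix with $g$, so this map is an isometry into $\ell_1^a$. The volume bound splits a subset of diameter at most $2r$ into at most $33^a$ pieces of diameter at most $r/4$.

Intersect the two partitions and restore $h_\emptyset$. This gives at most $2^{33a}33^a+1\le2^{40a}\le2^d$ pieces of diameter at most $r/2$. ■

For the label lower bounds, take $n=4m$ and total planted weight $9m\gamma$. Call the construction *admissible* if
$$\Lambda/\lambda_{\min}\le\theta\le1/\gamma\quad\text{and}\quad\tau\ge1.$$
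In that case $\Lambda\le m$, so the sink has weight at least $3m$.

Consider the following experiment. Draw a path hypothesis $g$ uniformly, and then draw independent counts $Z_x\sim\mathrm{Poi}(n\mathcal D_g(x))$. List the resulting points in random order. If there are at least $m$ of them, run the learner on the first $m$, answer every query with $-1$, and allow at most $Q$ queries.

Assign an integer cap to each marked level of each tree. Let $G$ be the event that no planted node has a count above its cap. Given $G$, the hypothesis $g$ is still uniform. Given $G$ and $g$, the counts are still independent.

**Lemma 7.** *Take an admissible construction whose planted nodes have extra weights $\mu_x$ and caps $q_x$ satisfying*
$$\prod_x\Pr(\mathrm{Poi}(\mu_x)\le q_x)\ge9\delta.\tag{6}$$
*Suppose that a learner succeeds with $Q$ labels under every $\mathcal D_g$, both when labels are given by $g$ and when they are given by $h_\emptyset$. Then, conditionally on $G$, it queries a planted node in the experiment with probability at least $0.7$.*

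*Proof.* Given $g$ and that at least $m$ points appear, the pool is i.i.d. from $\mathcal D_g$. If the run queries no node of $g$, it coincides with the run whose labels are given by $g$. Since $\rho(g,h_\emptyset)\ge9\gamma/4$, one of the two runs then fails. So the probability of having a full pool and querying no node of $g$ is at most $2\delta$.

Split each planted node's count into independent background and planted parts. The background parts all vanish with probability at least $1-2^{-7}$, so (6) gives $\Pr(G)\ge8\delta$. The event of the previous paragraph therefore has probability at most $1/4$ given $G$.

Given $G$, the sink has fewer than $m$ points with probability at most $3/(4m)\le0.01$, by Chebyshev's inequality. An unplanted node of $g$ appears with probability at most $2^{-7}$. Outside these three events, a planted node is queried. ■

The next lemma shows that one planted count is hidden among many background counts.

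**Lemma 8.** *Let $Z$ have $b$ i.i.d. coordinates with mass function $p$, and put $\kappa=b\min_{0\le z\le q}p(z)>0$. Obtain $Z'$ by replacing a uniformly random coordinate $\iota$ with an independent variable taking values in $\{0,\dots,q\}$. Then:*

*(a) the total variation distance between $Z$ and $Z'$ is at most $\kappa^{-1/2}$;*

*(b) any list of at most $Q$ coordinates chosen from $Z'$ contains $\iota$ with probability at most $Q/\kappa$.*

*Proof.* Condition on the replacement value $z$. Then
$$\Pr(Z'=w,\ \iota=i)=\Pr(Z=w)\,\frac{\mathbf 1(w_i=z)}{b\,p(z)}.$$
Summing over the listed $i$ and over $w$ gives (b). Summing over all $i$ gives a likelihood ratio with mean $1$ and variance at most $1/(bp(z))$. Cauchy–Schwarz gives (a). ■

We apply this to background counts at level $j$ of a tree $\sigma$, with $1\le q\le a_\sigma$. Since $z!\le a_\sigma^z$ for $z\le q$, and $2^j\ge2a$,
$$\min_{0\le z\le q}p(z)\ge\tfrac12(2^{-j}/a)^q\ge2^{-2jq}.\tag{7}$$

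### 3.3 Analysis: One Deep Tree

**Theorem 9.** *Let $d\ge d_0$, $\tau\ge1$ and $\theta\le1/\gamma$. Put*
$$\omega=\max\Big\{1,\ \frac\tau{\ln(1/\delta)}\Big\},\qquad\alpha=2^{-C\tau\omega^{C/d}},$$
*and suppose that $\theta^\alpha\ge d^d$. There is a class of VC dimension one with the following property. If a learner with pool size $m$ succeeds with $Q$ labels on all realizable instances with doubling dimension at most $d$ and disagreement coefficient at most $\theta$, then $Q\ge\theta^\alpha$.*

*Proof.* Put $q=a/8$ and $C_1=5760e$, and define
$$T=\big\lceil2C_1\tau\,\omega^{1/(q-1)}\big\rceil,\qquad j_0=\Big\lfloor\frac{2^{-T-1}\log_2\theta}a\Big\rfloor,\qquad j_s=2^sj_0.$$
Choose $C$ so that $\alpha\le2^{-T-3}$. The hypothesis $\theta^\alpha\ge d^d$ then ensures that $j_0\ge\max\{7,\log_2(2a)\}$.

Use one tree of width $a$, with its root at level $j_0$ and its leaves at level $J=j_{T+1}$. Mark the $T$ levels $j_2,\dots,j_{T+1}$, each with extra weight $\mu=9m\gamma/T\le a$ and cap $q$. The construction is admissible because
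$$\Lambda/\lambda_{\min}\le2\cdot2^{a(J-j_0)}+Ta\,2^J\le2^{aJ}\le\theta.$$
The number of nodes at level $j_1$ is
$$M=2^{aj_0}\ge\theta^{2^{-T-2}}\ge\theta^{2\alpha}.$$

We next check (6). Since $q>d/640$, we have $e\mu/q\le C_1\tau/T\le1/2$. By (2), $\Pr(\mathrm{Poi}(\mu)>q)\le\beta:=(C_1\tau/T)^q$. For $d\ge d_0$,
$$T\beta=C_1\tau(C_1\tau/T)^{q-1}\le C_12^{1-q}\,\tau/\omega\le\tfrac18\ln(1/\delta).$$
Thus $(1-\beta)^T\ge e^{-2T\beta}\ge\delta^{1/4}\ge9\delta$.

Let $x_s$ be the node of $g$ at level $j_s$. Given $G$, the counts can be generated by drawing background counts and then replacing those at $x_2,\dots,x_{T+1}$ with independent variables in $\{0,\dots,q\}$. Let $P_s$ be the law of $(x_1,Z)$ when only the replacements at $x_2,\dots,x_s$ are made. The sink count has the same law throughout. Then $P_{T+1}$ is the law given $G$, while under $P_1$ the node $x_1$ is uniform and independent of $Z$.

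To compare $P_{s-1}$ and $P_s$, condition on $x_{s-1}$. Condition also on all counts except those of its $2^{aj_s/2}$ descendants at level $j_s$. What we have conditioned on has the same law in both cases, and the remaining counts are as in Lemma 8. By (7), its parameter is
$$\kappa_s\ge2^{aj_s/2-2j_sq}=2^{aj_s/4}.$$
Hence $P_1$ and $P_{T+1}$ are within $\sum_{s\ge2}2^{-aj_s/8}\le0.01$ in total variation.

Every planted node lies below $x_1$. Under $P_1$, the learner queries a node below $x_1$ with probability at most $Q/M$. Lemma 7 now gives $Q/M+0.01\ge0.7$, so $Q\ge M/2\ge\theta^\alpha$. ■

The same tree shows that the exponential rate in Theorem 2 cannot be improved. Here no analogue of $\omega$ is needed.

**Proposition 10.** *Let $d\ge d_0$, $m\epsilon\ge d$, $\theta\le1/\epsilon$ and $\alpha=2^{-Cm\epsilon/d}$, and suppose that $\theta^\alpha\ge d^d$. There is an instance with VC dimension one, doubling dimension at most $d$ and disagreement coefficient at most $\theta$, such that $\mathcal H=B(h^*,\epsilon)$ but $\mathcal N(\epsilon,\mathcal H,\hat\rho)\ge\theta^\alpha$ with probability at least $0.9$.*

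*Proof.* Use the tree above with $T=\lfloor m\epsilon/q\rfloor+1$, no planted weight, normalizer $n=m/2$ and $h^*=h_\emptyset$. Then $\Lambda\le\theta\lambda_{\min}\le n$, and every hypothesis is within $2^{-7}/n\le\epsilon$ of $h^*$. Except with probability $2/m$, a sample of size $\mathrm{Poi}(n)$ can be taken inside the pool.

From a node at level $j_1$, descend greedily, choosing at each of the levels $j_2,\dots,j_{T+1}$ a descendant with Poisson count exactly $q$. This fails with probability at most $\sum_se^{-\kappa_s}\le0.01$. By Markov's inequality, at least $M/2$ starting nodes succeed with probability at least $0.98$.

The resulting paths have pairwise $\hat\rho$-distance at least $2qT/m>2\epsilon$. As before, $M/2\ge\theta^\alpha$. ■

### 3.4 Analysis: Many Trees

A larger VC dimension lets us hide mass in separate trees at separate scales. For small pools, nearly the whole factor $\theta$ is then necessary.

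**Theorem 11.** *Let $d\ge d_0$, $v\le d$, $d^d\le\theta\le1/\gamma$ and $1\le\tau\le(\ln v)/C$. There is a class of VC dimension at most $v$ with the following property. If a learner with pool size $m$ succeeds with $Q$ labels on all realizable instances with doubling dimension at most $d$ and disagreement coefficient at most $\theta$, then*
$$Q\ge\theta^{\,1-C\tau/\ln v}.$$

*Proof.* Put $K=\lfloor\frac12\log_2v\rfloor$, $\xi=m\gamma/(aK)$ and $\eta=80/\sqrt d$. Then $\xi=O(\tau/\ln v)$, so taking $C$ large gives $\xi\le1/252$.

Let $j_0$ be the largest integer for which $b=2^{aj_0}$ satisfies $3d\,b^{1+\eta}\le\theta$. Since $\theta\ge d^d$, we have $j_0\ge\log_2d$. By maximality,
$$b\ge2^{-a}\theta^{1-\eta}/(3d).\tag{8}$$

For each $s=0,\dots,K-1$, take $2^s$ trees of width $a2^{-s}$, with roots at level $2^sj_0$ and leaves at level $2^{s+1}j_0$. This is a forest of fewer than $2^K\le\sqrt v$ trees, each with $b$ leaves. Mark only the leaf level of each tree $\sigma$, with extra weight $\mu_\sigma=9\xi a_\sigma$ and cap $q_\sigma=\lceil6\mu_\sigma\rceil$.

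The total planted weight is $9\xi aK=9m\gamma$. Also $\Lambda\le3b\sqrt d$ and $\lambda_{\min}\ge d^{-1/2}b^{-\eta}$, so the construction is admissible.

Each $\mu_\sigma$ is at least $\sqrt d/\log_2d$. By (2), the product in (6) is at least $1-\sum_\sigma2^{-\mu_\sigma}\ge1/2\ge9\delta$. Moreover $q_\sigma\le63\xi a_\sigma\le a_\sigma$.

The leaves of $\sigma$ lie at level $2j_0a/a_\sigma$, so (7) gives $\kappa\ge b^{1-252\xi}$ for their counts. Given $G$, all other counts are independent of these counts and of the planted leaf of $\sigma$. Fix those other counts, the learner's randomness, and an independent seed used to order the pool. Lemma 8(b) then bounds the probability of querying this planted leaf by $Q/\kappa$.

Sum over the trees and apply Lemma 7. Using (8) and $b\le\theta$,
$$Q\ge0.7\,d^{-1/2}b^{1-252\xi}\ge2^{-d}\,\theta^{1-\eta-252\xi}.$$
Finally, $2^{-d}\ge\theta^{-1/\log_2d}$, and each of $1/\log_2d$, $\eta$ and $\xi$ is $O(\tau/\ln v)$. ■

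For example, take $v=d$ large, constant $\delta$, and a pool of the order $d/\gamma$ required by (3). Every learner then needs $\theta^{1-O(1/\log d)}$ labels, provided that $d^d\le\theta\le1/\gamma$.

### 3.5 The Resulting Trade-off

Let $Q^*$ be the least $Q$ with the following property: every finite class of VC dimension at most $v$ has a learner that succeeds with $Q$ labels, from a pool of size $m$, on all realizable instances with doubling dimension at most $d$ and disagreement coefficient at most $\theta$.

**Corollary 12.** *Fix $d\ge d_0$, $v\le d$, $\delta\le1/20$, and $\tau$ with*
$$C\big(1+\ln(1/\delta)/d\big)\le\tau\le2^d\ln(1/\delta).$$
*Let $\theta\to\infty$ with $\theta\le1/\gamma$ and $\ln(1/\gamma)=\theta^{o(1)}$, and take $m=\lceil\tau d/\gamma\rceil$. Then eventually*
$$\theta^{\frac12\min\{1,\ v2^{-C\tau}\}}\le Q^*\le\theta^{\min\{1,\ v2^{-\tau/512}\}+o(1)}.$$

*Proof.* The upper bound is Theorem 5. If $\tau\le c\ln v$ for a small enough $c$, Theorem 11 gives $Q^*\ge\sqrt\theta$. Otherwise $v\le e^{\tau/c}$. Since $\omega^{C/d}=O(1)$, Theorem 9 gives an exponent $2^{-O(\tau)}$, which is at least $v2^{-C\tau}$ for large $C$. ■

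**Corollary 13.** *Let $\delta=1/20$, let $\theta=1/\gamma$ be sufficiently large, and suppose that $v\le d$ and $\log_2\ln\ln\theta\le d\le(\ln\theta)^{1/4}$. For a large enough absolute constant $C$, the smallest pool size at which $Q^*\le2^{Cd}\ln^2(1/\gamma)$ is*
$$\Theta\Big(\frac d\gamma\ln\ln\frac1\gamma\Big).$$

*Proof.* For sufficiency, take $\tau\ge512\log_2(v\ln\theta)$ in Theorem 5.

For necessity, take $m=\lfloor c(d/\gamma)\ln\ln\theta\rfloor$ with $c$ small. Then $\omega\le2^d$, so $\alpha\ge(\ln\theta)^{-1/2}$ in Theorem 9. The quantity $\exp(\sqrt{\ln\theta})$ exceeds both $d^d$ and $2^{Cd}\ln^2\theta$, so the theorem applies and rules out this pool size. Smaller pools are no better, since a learner can discard examples. ■

One regime remains open. If $d\ge d_0$, $v$ and $\delta$ all stay fixed as $\theta=1/\gamma$ grows, our bounds place the pool size needed for polylogarithmically many labels between orders
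$$\gamma^{-1}(\ln\ln\gamma^{-1})^{1-O(1/d)}\qquad\text{and}\qquad\gamma^{-1}\ln\ln\gamma^{-1}.$$
Proposition 10 shows that empirical covers of polylogarithmic size can require the larger amount. We do not know whether some other learner can use less.

## References

- [Bshouty, Li, Long 09] Using the doubling dimension to analyze the generalization of learning algorithms. *JCSS*, 2009.
- [Cohn, Atlas, Ladner 94] Improving generalization with active learning. *Machine Learning*, 1994.
- [Covers 14] Active Learning with Covers. Manuscript, July 29, 2014.
- [Dasgupta 05] Coarse sample complexity bounds for active learning. *NIPS*, 2005.
- [Dudley, Kulkarni, Richardson, Zeitouni 94] A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory*, 1994.
- [Giné, Koltchinskii 06] Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.
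- [Golovnev, Pál, Szörényi 19] The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.
- [Hanneke 25] Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- [Hanneke, Yang 15] Minimax analysis of active learning. *JMLR*, 2015.
- [Kupavskii, Zhivotovskiy 17] When are epsilon-nets small? arXiv:1711.10414.
- [Li, Long, Srinivasan 01] Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- [Price, Zhou 23] A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
- [Talagrand 94] Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
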